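# Escaping local minimizers of the residual in the LP-Newton method: monotone systems versus games with shared constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Globalizations of the LP-Newton method for complementarity systems decrease the infinity norm of the natural residual, and they stop at its local minimizers. We ask when such a point can be left without raising the residual. Local minimizers that are not solutions exist for every Karush–Kuhn–Tucker system over a polytope with nonempty interior. Suppose, however, that the system is monotone, and affine along the null directions of its symmetrized Jacobian. Then the dual solution of the LP-Newton subproblem is itself an escape direction. With $r$ complementarity pairs, at most $r$ moves along such directions restore descent at any point that is not a global minimizer. The resulting algorithm solves at most $r+1$ linear programs per iteration, and its accumulation points are global minimizers of the residual. On solvable monotone affine systems it reaches a solution, finitely or Q-quadratically, from every starting point. In contrast, for two-player games with shared linear constraints, deciding whether a local minimizer can be left is PSPACE-complete, even if each player only minimizes the distance to a given point.

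**Keywords** LP-Newton method · Complementarity system · Local minimizer · Global convergence · Generalized Nash equilibrium problem · PSPACE-completeness

**Mathematics Subject Classification** 90C33 · 91A10 · 49M15 · 68Q17

## 1 Introduction

Let $\Phi:\mathbb R^{l+r}\to\mathbb R^{l+r}$ be continuously differentiable. We consider the complementarity system

$$\Phi(u)-Ey=0,\quad x\ge0,\quad y\ge0,\quad x^\top y=0,\tag{1.1}$$

where $u=(w,x)\in\mathbb R^l\times\mathbb R^r$, $y\in\mathbb R^r$, and $Ey:=(0,y)$. With $z=(u,y)$, it is equivalent to the constrained equation $F(z)=0$, $z\in\Omega$, for

$$F(z):=(\Phi(u)-Ey,\ \min\{x,y\}),\qquad \Omega:=\{z\mid x\ge0,\ y\ge0\}.$$

We write $\|\cdot\|$ for the infinity norm and call $f(z):=\|F(z)\|$ the residual. Minimizers of $f$ are always understood relative to $\Omega$.

The LP-Newton method [6] converges quadratically under assumptions that allow degenerate and nonisolated solutions [9]. It was globalized in [10] by a linesearch for $f$, with accumulation points that are stationary for one smooth selection of $F$. Fischer, Herrich, Izmailov, Scheck and Solodov [8] added an escape procedure. It searches the nearly active selections, of which there may be $2^r$, and yields B-stationarity for $f$ under a second-order regularity condition. Yet in their experiments on generalized Nash equilibrium problems (GNEPs) there was nothing for it to gain: each limit that was not a solution was already a local minimizer of $f$. The next example shows how easily such points arise.

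**Example 1.1** For the Karush–Kuhn–Tucker (KKT) system of minimizing $w^2/2$ over $[-1,1]$, we have

$$F(z)=\big(w+x_1-x_2,\ \ 1-w-y_1,\ \ 1+w-y_2,\ \ \min\{x_1,y_1\},\ \ \min\{x_2,y_2\}\big).$$

Let $\bar z$ be given by $w=0$, $x=(10,10)$, $y=(1/2,1/2)$. Near $\bar z$, the last four components of $F$ add up to $2$. Thus $\bar z$ is a local minimizer, with $f(\bar z)=1/2$. Nevertheless, both multipliers can be lowered to zero simultaneously without changing $f$. Raising $y$ to $(1,1)$ then brings $f$ down to zero.

Call $\bar z\in\Omega$ *escapable* if there is a continuous path in $\{z\in\Omega\mid f(z)\le f(\bar z)\}$ from $\bar z$ to a point with a smaller residual. Which local minimizers are escapable, and can the method find the way out from its own subproblems? We answer this question for two classes of problems, with opposite outcomes.

The first class consists of monotone systems that are affine along the null directions of the symmetrized Jacobian (Assumption 1 below). It contains monotone linear complementarity problems, convex quadratic programs, and variational inequalities with a positive definite Jacobian and smooth convex constraints. Here every point other than a global minimizer is escapable along at most $r+1$ segments, read off from the primal and dual solutions of LP-Newton subproblems (Theorem 3.1). This leads to an algorithm whose accumulation points are global minimizers of $f$, and hence solutions whenever solutions exist (Theorem 4.1). No error bound or constraint qualification is needed for this conclusion. Local quadratic convergence is retained (Theorem 4.2). In the affine case, no assumption on the existence of accumulation points is needed either (Theorem 4.3).

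The second class consists of GNEPs with shared linear constraints. Already for two players with objectives $\frac12\|w^\nu-c^\nu\|_2^2$, escapability is PSPACE-complete (Theorem 5.1), although an equilibrium can be computed by a single projection. Merging the two players gives a problem of the first class. The whole difficulty thus comes from the players having separate multipliers.

We now comment on related work. Trust regions for the LP-Newton method [1], polyhedral Newton-min directions [5], and random exploration steps [13] address descent and first-order stationarity, and do not provide an exit from local minimizers. Monotone problems can certainly be solved by changing the merit function [4] or by regularizing the problem [17]. Here both are kept fixed. Connectedness of level sets can be studied by degree theory [7, Sect. 3.6], which gives neither the directions nor the number of moves.

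Several ingredients are borrowed. The dual of the subproblem was analyzed in [8, Sect. 3], for the purpose of an error bound. The sign argument in Lemma 3.1 is of the kind used for the quadratic program associated with a linear complementarity problem [2,3]. For KKT systems our moves resemble Carathéodory's reduction of multipliers. A related reduction is used in [18] to obtain nonsingular Newton matrices in minimax problems. The hardness proof starts from the Boolean connectivity problem of [12]; see [11] for PSPACE-completeness of following particular homotopies in games.

Section 2 recalls the linesearch step and shows that Example 1.1 is typical. The escape directions are derived in Sect. 3 and built into an algorithm in Sect. 4. Section 5 deals with shared constraints.

## 2 The globalized LP-Newton step and local minimizers

For $I\subset\{1,\dots,r\}$, let $P_I$ be the diagonal matrix with ones in the positions from $I$ and zeros elsewhere, and let $I^c$ be the complement of $I$. Define

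$$F^I(z):=(\Phi(u)-Ey,\ P_Ix+P_{I^c}y),\qquad f_I(z):=\|F^I(z)\|,\qquad \mathcal A(z):=\{I\mid F^I(z)=F(z)\}.$$

Then

$$f(z)=\min_I f_I(z)\quad\text{for all } z\in\Omega.\tag{2.1}$$

Given $z\in\Omega$ with $F(z)\ne0$ and $I\in\mathcal A(z)$, put $G:=(F^I)'(z)$. The LP-Newton subproblem is the linear program (LP)

$$\text{minimize }\tau\quad\text{subject to}\quad\|F(z)+G\zeta\|\le\tau f(z),\quad\|\zeta\|\le\tau,\quad z+\zeta\in\Omega.\tag{2.2}$$

The variable $\gamma$ of [6,8,10] equals $\tau/f(z)$. The optimal value $\tau_I(z)$ lies in $(0,1]$. It equals $1$ exactly when $z$ is stationary for $f_I$ on $\Omega$ [8, Remark 3.1].

Set $\Delta:=-f(z)(1-\tau_I(z))$, and let $\zeta$ be optimal in (2.2). By (2.1) and convexity of the norm, for $\alpha\in[0,1]$ we have

$$f(z+\alpha\zeta)\le f_I(z+\alpha\zeta)\le f(z)+\alpha\Delta+o(\alpha).\tag{2.3}$$

The remainder is uniform for $z$ in bounded sets, and it vanishes if $\Phi$ is affine.

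Fix $\sigma,\theta\in(0,1)$. If $F(z)=0$ or $\tau_I(z)=1$, put $\mathcal N(z):=z$. Otherwise, put $\mathcal N(z):=z+\alpha\zeta$, where $\alpha$ is the largest of $1,\theta,\theta^2,\dots$ with

$$f(z+\alpha\zeta)\le f(z)+\sigma\alpha\Delta.$$

The method of [10] iterates $\mathcal N$ and stops when $\mathcal N(z)=z$. Throughout, the active selection and the LP solutions may be chosen arbitrarily. The following facts are essentially those of [10]; we prove them in the form needed later.

**Lemma 2.1** *Let $\{z^k\}\subset\Omega$ converge to $\bar z$ with $F(\bar z)\neq0$, and let the same $I\in\mathcal A(z^k)$ be used for all $k$. Then $I\in\mathcal A(\bar z)$ and $\tau_I(z^k)\to\tau_I(\bar z)$. If $\tau_I(\bar z)<1$, then $\limsup_k f(\mathcal N(z^k))<f(\bar z)$.*

*Proof* The inclusion follows by continuity. If $\bar\zeta$ is optimal at $\bar z$, then $\bar z+\bar\zeta-z^k$ is feasible at $z^k$ with values of $\tau$ tending to $\tau_I(\bar z)$. Conversely, the optimal pairs $(\zeta,\tau)$ at $z^k$ are bounded, and their accumulation points are feasible at $\bar z$. Hence $\tau_I(z^k)\to\tau_I(\bar z)$.

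If $\tau_I(\bar z)<1$, the values of $\Delta$ tend to some $\bar\Delta<0$. By (2.3), there is $\bar\alpha\in(0,1]$ such that the linesearch test holds for all $\alpha\le\bar\alpha$ and all large $k$. The upper limit is therefore at most $f(\bar z)+\sigma\theta\bar\alpha\bar\Delta$. □

Consider now a game in which player $\nu\in\{1,\dots,N\}$ minimizes a twice continuously differentiable function $J_\nu(w)$ over its block $w^\nu$ of $w$, subject to the shared constraints $Aw\le b$. Let $A_\nu$ consist of the columns of $A$ belonging to $w^\nu$. The KKT system is

$$\nabla_{w^\nu}J_\nu(w)+A_\nu^\top x^\nu=0,\quad b-Aw-y^\nu=0,\quad\min\{x^\nu,y^\nu\}=0,\quad\nu=1,\dots,N.\tag{2.4}$$

It has the form (1.1). For $N=1$ it is the KKT system of an optimization problem.

**Proposition 2.1** *If $\{w\mid Aw\le b\}$ is bounded and has nonempty interior, then the residual of (2.4) has a local minimizer $\bar z$ with $f(\bar z)>0$.*

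*If the functions $J_\nu$ are quadratic, $\bar z$ can be chosen so that the method of [10], started at any point of $\Omega$ near $\bar z$, stops after at most one step at a local minimizer with residual $f(\bar z)$. The same holds for [8, Algorithm 4.1] if its identification function $\rho$ is bounded near zero.*

*Proof* Let $(\bar w,\bar y)$ attain

$$m_*:=\min\big\{\max\{\|b-Aw-y\|,\|y\|\}\ \big|\ w\in\mathbb R^l,\ y\ge0\big\}.$$

If $A\bar w=b$, the polytope would be a bounded cone with apex $\bar w$, that is, a single point. Hence $m_*>0$. Clearly, $f_\emptyset\ge m_*$ on $\Omega$.

By boundedness, $A_\nu d\le0$ implies $d=0$. By Farkas' lemma, the nonnegative combinations of the rows of $A_\nu$ fill the whole space. Thus, for any $\Lambda>6$, the first equation in (2.4) at $\bar w$ has a solution $\bar x^\nu$ with all entries at least $m_*+\Lambda$. Taking $\bar y^\nu:=\bar y$ completes a point $\bar z$ with $f(\bar z)=m_*$. Within distance $3$ of $\bar z$ we have $x_i-y_i\ge\Lambda-6$ for all $i$, and so $f=f_\emptyset$. Hence $\bar z$ is a local minimizer.

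Let $\Phi$ be affine, and let $z^0\in\Omega$ satisfy $\|z^0-\bar z\|\le m_*/f(z^0)$, with $z^0$ near $\bar z$. The choice $\zeta=\bar z-z^0$ shows that $\tau_\emptyset(z^0)=m_*/f(z^0)$. By (2.3), the point $z^1:=\mathcal N(z^0)$ has $f(z^1)=m_*$, and $\|z^1-\bar z\|\le2$. So $z^1$ is a local minimizer, and $\tau_\emptyset(z^1)=1$.

The method of [8] differs from that of [10] only if a second selection satisfies $\|F^I(z)-F(z)\|\le\rho(|\Delta|)$. At $z^0$ and $z^1$ the left-hand side is at least $\Lambda-6$, while $|\Delta|\le f(z^0)-m_*$. For $\Lambda$ large and $z^0$ close to $\bar z$, there is no such selection. □

## 3 Dual solutions as escape directions

Let $U:=\mathbb R^l\times\mathbb R^r_+$.

**Assumption 1** The mapping $\Phi$ is monotone on $U$. Moreover, if $u\in U$ and $\eta^\top\Phi'(u)\eta=0$, then

$$\Phi(u-s\eta)=\Phi(u)-s\Phi'(u)\eta\quad\text{whenever } u-s\eta\in U.$$

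Every monotone affine mapping satisfies this assumption. So does the KKT mapping

$$\Phi(w,x)=(T(w)+g'(w)^\top x,\ -g(w))$$

of a variational inequality, provided that $T'(w)$ is positive definite for all $w$ and the components of $g$ are convex and twice continuously differentiable. Indeed, $\eta^\top\Phi'(u)\eta=0$ then forces the $w$-part of $\eta$ to vanish, and $\Phi$ is affine in $x$.

Combining the multipliers of opposite inequalities, we write the dual of (2.2) as

$$\begin{aligned}&\text{maximize}&&\omega^\top F(z)-\pi^\top z\\&\text{subject to}&&G^\top\omega+\psi=\pi,\quad f(z)\|\omega\|_1+\|\psi\|_1\le1,\quad\pi=(0,\pi^x,\pi^y)\ge0.\end{aligned}\tag{3.1}$$

Its optimal value is $\tau_I(z)$. We split $\omega=(\eta,\mu)\in\mathbb R^{l+r}\times\mathbb R^r$ according to the two blocks of $F$.

Given a solution of (3.1), define

$$d:=(\eta,\ E^\top\Phi'(u)\eta),\qquad \bar s:=\min\{z_j/d_j\mid j>l,\ d_j>0,\ z_j\ge f(z)/2\}.\tag{3.2}$$

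The indices $j>l$ are those of $x$ and $y$. The *dual move* leads from $z$ to the point $\mathcal D(z,\eta)$ obtained from $z-\bar sd$ by setting the negative entries of $x$ and $y$ to zero. It is undefined if the set in (3.2) is empty. The threshold $f(z)/2$ and the truncation are needed only for the continuity in Lemma 3.3.

**Lemma 3.1** *Let $z\in\Omega$, $F(z)\ne0$, $I\in\mathcal A(z)$, and $\tau_I(z)=1$. For a solution of (3.1), set $\beta^x:=P_I\mu-\pi^x$ and $\beta^y:=P_{I^c}\mu-\pi^y$. Then*

$$\Phi'(u)^\top\eta=-E\beta^x,\qquad E^\top\eta=\beta^y,\tag{3.3}$$

*and each $i\in\{1,\dots,r\}$ is of one of the following types:*

(i) *$\mu_i>0$, $\ \beta^x_i>0=\beta^y_i$, and $x_i=f(z)\le y_i$;*

(ii) *$\mu_i>0$, $\ \beta^y_i>0=\beta^x_i$, and $y_i=f(z)\le x_i$;*

(iii) *$\mu_i=0$, $\ \beta^x_i\le0$, $\ \beta^y_i\le0$, and $x_i\beta^x_i=y_i\beta^y_i=0$.*

*If $\Phi$ is monotone on $U$, then in addition*

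$$\beta^x_i\beta^y_i=0\ \text{ for all } i,\qquad\eta^\top\Phi'(u)\eta=0,\qquad\Phi'(u)\eta=E\beta^x.\tag{3.4}$$

*Proof* We have

$$1=\omega^\top F(z)-\pi^\top z\le\omega^\top F(z)\le f(z)\|\omega\|_1\le1-\|\psi\|_1.$$

Therefore

$$\psi=0,\qquad\pi^\top z=0,\qquad\omega^\top F(z)=f(z)\|\omega\|_1=1.\tag{3.5}$$

The equation $G^\top\omega=\pi$ is (3.3). By (3.5), $\omega_j\ne0$ implies $F_j(z)=f(z)\operatorname{sign}\omega_j$. Since $\min\{x,y\}\ge0$, it follows that $\mu\ge0$. If $\mu_i>0$, then $\min\{x_i,y_i\}=f(z)>0$, and so $\pi^x_i=\pi^y_i=0$. This gives (i) for $i\in I$ and (ii) for $i\notin I$. If $\mu_i=0$, then (iii) follows from $\pi\ge0$ and $\pi^\top z=0$.

In all three cases $\beta^x_i\beta^y_i\ge0$. Under monotonicity $\Phi'(u)$ is positive semidefinite, and (3.3) gives

$$0\le\eta^\top\Phi'(u)\eta=-(\beta^x)^\top\beta^y\le0.$$

This proves the first two relations in (3.4). It also shows that $(\Phi'(u)+\Phi'(u)^\top)\eta=0$, which together with (3.3) gives the third. □

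Thus, in the monotone case, the direction $d$ has the $x$-part $\beta^y$ and the $y$-part $\beta^x$. The multiplier of each variable prescribes the motion of its complementary partner.

**Lemma 3.2** *In the setting of Lemma 3.1, let Assumption 1 hold.*

(a) *If $\mu=0$, then $z$ is a global minimizer of $f$.*

(b) *If $\mu\ne0$, then the dual move is defined, and the segment from $z$ to $z-\bar sd$ lies in $\Omega$. Along it, no component of $F$ increases in absolute value. For at least one $i$, the value $\min\{x_i,y_i\}$ drops from $f(z)$ to $0$.*

*Proof* Put $e:=\Phi(u)-Ey$. By (3.4) and Assumption 1,

$$\Phi(u-s\eta)=e+E(y-s\beta^x)\quad\text{whenever } x-s\beta^y\ge0.\tag{3.6}$$

(a) All indices are of type (iii), so (3.6) holds for all $s\ge0$. Take any $\tilde z\in\Omega$, and put $\tilde e:=\Phi(\tilde u)-E\tilde y$. By monotonicity,

$$0\le\big(e-\tilde e+E(y-\tilde y-s\beta^x)\big)^\top(u-\tilde u-s\eta)\quad\text{for all } s\ge0.$$

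The coefficient of $s^2$ is $(\beta^x)^\top\beta^y=0$. Hence the coefficient of $s$ is nonnegative, which means that

$$\eta^\top\tilde e\ \ge\ \eta^\top e+(x-\tilde x)^\top\beta^x+(y-\tilde y)^\top\beta^y\ \ge\ \eta^\top e.$$

The last inequality uses (iii). By (3.5), $\eta\ne0$ and $\eta^\top e=f(z)\|\eta\|_1$. Consequently, $f(\tilde z)\ge\|\tilde e\|\ge f(z)$.

(b) Along $z-sd$, the pair $(x_i,y_i)$ becomes $(x_i-s\beta^y_i,\ y_i-s\beta^x_i)$. By (3.4), at most one of its entries moves. An entry decreases exactly for types (i) and (ii), and it then starts from a value at least $f(z)$. Thus

$$j>l,\quad d_j>0\quad\Longrightarrow\quad z_j\ge f(z),\tag{3.7}$$

and such an index $j$ exists because $\mu\ne0$. So $\bar s$ is the largest step for which $z-sd\in\Omega$.

If an entry of a pair increases, then (iii) shows that the other entry is zero, and it stays zero. Hence no value $\min\{x_i,y_i\}$ increases. The first block of $F$ is constant by (3.6). Finally, at $s=\bar s$ an entry of a pair of type (i) or (ii) reaches zero. □

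In Example 1.1, the dual solution at $\bar z$ has $\eta=(0,1/2,1/2)$ and $\mu=(1/2,1/2)$. The dual move is exactly the reduction of $x$ to zero described there.

**Theorem 3.1** *Let Assumption 1 hold, and suppose that $\bar z\in\Omega$ is not a global minimizer of $f$. Starting from $\bar z$, make dual moves as long as the residual equals $f(\bar z)$ and the subproblem (2.2) has optimal value $1$.*

*Then these moves are defined, no component of $F$ increases in absolute value along them, and there are at most $r$ of them. At the final point, either the residual is less than $f(\bar z)$, or the LP-Newton direction is a descent direction for $f$. In particular, $\bar z$ is escapable along at most $r+1$ segments.*

*Proof* A point with residual $f(\bar z)$ is not a global minimizer. So whenever a move is required, $\mu\ne0$ and Lemma 3.2(b) applies. Each move strictly reduces the number of indices $i$ with $\min\{x_i,y_i\}=f(\bar z)$, and $\mu\ne0$ requires this number to be positive. Hence there are at most $r$ moves. The remaining assertions follow from (2.3). □

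**Remark 3.1** Theorem 3.1 extends to linear complementarity problems ($l=0$, $\Phi(x)=Mx+b$) with a sufficient matrix $M$, if $d$ is computed by one additional LP. We use Väliaho's theorem [16] for the sufficient matrix $M^\top$: there is $\kappa\ge0$ such that, for every $\eta$, the negative products $\eta_i(M^\top\eta)_i$ have total absolute value at most $1+4\kappa$ times the sum of the positive ones.

By (3.3) and (i)–(iii), we have $\eta_i(M^\top\eta)_i=-\beta^x_i\beta^y_i\le0$ for all $i$. So these products vanish. Assertion (a) of Lemma 3.2 follows from the identity

$$\eta^\top(\tilde e-e)=(x-\tilde x)^\top\beta^x+(y-\tilde y)^\top\beta^y.$$

The proof of (b) only needs a vector $d=(d^x,Md^x)$ with the same sign pattern as $(\beta^y,\beta^x)$. If there is none, Motzkin's theorem of the alternative yields $(\tilde\beta^x,\tilde\beta^y)=(-M^\top\tilde\eta,\tilde\eta)$ such that all the numbers $\tilde\beta^x_i\beta^y_i$ and $\tilde\beta^y_i\beta^x_i$ are nonnegative, and one of them is positive. The products associated with $\eta+\varepsilon\tilde\eta$ are then

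$$-\varepsilon(\tilde\beta^x_i\beta^y_i+\tilde\beta^y_i\beta^x_i)-\varepsilon^2\tilde\beta^x_i\tilde\beta^y_i.$$

As $\varepsilon\to0+$, one of them is negative of order $\varepsilon$, while the positive ones are $O(\varepsilon^2)$. This contradicts the bound above.

For nonlinear $\Phi$, the iterates may only approach a stationary point without reaching it. We therefore need the dual moves to pass to the limit.

**Lemma 3.3** *In the setting of Lemma 2.1, let Assumption 1 hold, let $\tau_I(\bar z)=1$, and suppose that $\bar z$ is not a global minimizer of $f$. Choose any solutions of (3.1) at the points $z^k$. Along a subsequence, they converge to a solution of (3.1) at $\bar z$. Along this subsequence the dual moves are eventually defined, and $\mathcal D(z^k,\eta^k)\to\mathcal D(\bar z,\bar\eta)$.*

*Proof* The constraints of (3.1) bound $\omega$ and $\psi$, and hence $\pi$. Any accumulation point is feasible at $\bar z$, and it is optimal by Lemma 2.1. Pass to a convergent subsequence, so that $d^k\to\bar d$. Lemma 3.2(b) applies at $\bar z$.

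If $j>l$ and $\bar d_j>0$, then $\bar z_j\ge f(\bar z)$ by (3.7). So $j$ eventually takes part in the minimum in (3.2), and its ratio converges to $\bar z_j/\bar d_j$. At least one such $j$ exists. If $\bar d_j\le0$, then, along those $k$ for which $j$ takes part, $z^k_j\ge f(z^k)/2$ and $d^k_j\to0+$. Its ratio therefore tends to infinity. Hence the step sizes converge to the step size at $\bar z$, and the assertion follows. □

## 4 Globally convergent LP-Newton method with dual moves

The algorithm makes dual moves whenever the ordinary step gives too little progress. Away from stationary points these moves may raise the residual, so they are used only to generate trial points.

**Algorithm 4.1** Choose $\delta,\sigma,\theta\in(0,1)$ and $z^0\in\Omega$. Set $k:=0$.

1. If $F(z^k)=0$, stop. Otherwise, set $j:=0$ and $v^{k,0}:=z^k$.
2. Compute $\mathcal N(v^{k,j})$. Go to step 4 if $j=r$ or
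$$f(\mathcal N(v^{k,j}))\le f(z^k)-\delta\min\{1,f(z^k)\}.\tag{4.1}$$
3. Take a dual solution of the subproblem solved in step 2. If the dual move is defined, set $v^{k,j+1}:=\mathcal D(v^{k,j},\eta)$, increase $j$ by $1$, and go to step 2.
4. Among $\mathcal N(v^{k,0}),\dots,\mathcal N(v^{k,j})$, choose a point with the smallest residual. If this residual is not less than $f(z^k)$, stop at $z^k$. Otherwise, call the point $z^{k+1}$, increase $k$ by $1$, and go to step 1.

If $F(v^{k,j})=0$, then (4.1) holds, so the algorithm is well defined. An iteration solves at most $r+1$ LPs, all of the form (2.2).

**Theorem 4.1** *Let $\bar z$ be the final iterate of Algorithm 4.1, or an accumulation point of its iterates.*

(a) *Either $\bar z$ solves (1.1), or it is stationary for $f_I$ on $\Omega$ for some $I\in\mathcal A(\bar z)$.*

(b) *Under Assumption 1, $\bar z$ is a global minimizer of $f$. In particular, it solves (1.1) if this system has a solution.*

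*Proof* We may assume that $\bar f:=f(\bar z)>0$. If the algorithm stops, regard its last iteration as being repeated forever. In both cases $f(z^k)\to\bar f$ monotonically, and all trial points satisfy

$$f(v^{k,j})\ge f(\mathcal N(v^{k,j}))\ge\bar f.\tag{4.2}$$

In particular, (4.1) fails for all $j$ once $k$ is large.

Pass to a subsequence with $z^k\to\bar z$ along which the same selection $I$ is used at $z^k$. Lemma 2.1 and (4.2) give $\tau_I(\bar z)=1$. This proves (a).

To prove (b), suppose that $\bar z$ is not a global minimizer. We claim that for every $j=0,1,\dots$ there is a subsequence along which $v^{k,j}$ is generated and converges to a point $\bar v^j$ with two properties:

- $f(\bar v^j)\le\bar f$;
- at most $r-j$ pairs of $\bar v^j$ satisfy $\min\{x_i,y_i\}=\bar f$.

This is absurd for $j>r$, so the claim will complete the proof.

The claim holds for $j=0$. Suppose it holds for $j$. By (4.2), $f(\bar v^j)=\bar f$, and so $\bar v^j$ is not a global minimizer. Pass to a subsequence along which the same selection $I$ is used at $v^{k,j}$. Again by Lemma 2.1 and (4.2), $\tau_I(\bar v^j)=1$. By Lemma 3.2(a), every dual solution at $\bar v^j$ has $\mu\ne0$. Hence some pair of $\bar v^j$ has minimum $\bar f$, and so $j<r$.

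Step 3 is therefore reached for all large $k$ in the subsequence. By Lemma 3.3, along a further subsequence $v^{k,j+1}$ is generated and converges to the result $\bar v^{j+1}$ of a dual move from $\bar v^j$. By Lemma 3.2(b), $\bar v^{j+1}$ has both properties. □

We next verify that the dual moves do not affect the local rate.

**Theorem 4.2** *Let $\bar z$ solve (1.1), and let $\Phi'$ be Lipschitz-continuous near $\bar u$. Suppose that there is $\Gamma>0$ with*

$$\tau_I(z)\le\Gamma f(z)\tag{4.3}$$

*for all $z\in\Omega$ near $\bar z$ with $F(z)\neq0$, and all $I\in\mathcal A(z)$. If an iterate of Algorithm 4.1 is close enough to $\bar z$, then the algorithm stops at a solution or converges Q-quadratically to one.*

Condition (4.3) is the boundedness of $\gamma$ assumed in [6]. It follows from the piecewise error bound; see [9] for sufficient conditions, including noncriticality of the multiplier in a KKT system.

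*Proof* Near $\bar z$, with suitable constants $L$ and $C$, an optimal pair $(\zeta,\tau)$ in (2.2) satisfies

$$\|\zeta\|\le\Gamma f(z),\qquad f(z+\zeta)\le f_I(z+\zeta)\le\tau f(z)+L\tau^2\le Cf(z)^2.\tag{4.4}$$

For small $f(z^k)$, the unit step thus passes the linesearch test, and (4.1) holds with $j=0$. So $z^{k+1}=z^k+\zeta$. Once $Cf(z^k)\le1/2$, the residual at least halves in each step, and the lengths of the remaining steps add up to at most $2\Gamma f(z^k)$. By induction, the iterates stay in the region where (4.4) holds. If there are infinitely many, they converge to a solution $z^*$, and

$$\|z^{k+1}-z^*\|\le2\Gamma f(z^{k+1})\le2\Gamma Cf(z^k)^2=O(\|z^k-z^*\|^2).\qquad\square$$

For affine systems we obtain convergence from every starting point, even though the level sets of $f$ may be unbounded.

**Theorem 4.3** *Let $\Phi$ be affine and monotone, and let $z^0\in\Omega$ be arbitrary. If (1.1) has a solution, then Algorithm 4.1 stops at a solution or converges Q-quadratically to one. Otherwise, it stops after finitely many iterations at a global minimizer of $f$.*

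*Proof* In view of Theorem 4.1(b), it suffices to show that an infinite sequence of iterates converges Q-quadratically to a solution.

Each $f_I$ is convex and polyhedral, and it attains its minimum $m_I$ on $\Omega$. By Hoffman's bound [14], there is $H>0$ such that, for every $I$, each $z\in\Omega$ is within distance $H(f_I(z)-m_I)$ of a minimizer $\hat z$ of $f_I$. Let $I\in\mathcal A(z)$ and $\varepsilon:=f(z)-m_I$. Taking $\zeta=s(\hat z-z)$ in (2.2), we obtain

$$\tau_I(z)\le\max\{1-s\varepsilon/f(z),\ sH\varepsilon\}\quad\text{for all } s\in[0,1].\tag{4.5}$$

Let $I_k$ be the selection used at $z^k$. Since (2.3) has no remainder,

$$f(z^{k+1})\le f(\mathcal N(z^k))\le\tau_{I_k}(z^k)f(z^k).\tag{4.6}$$

The values $f(z^k)$ decrease strictly to some $\bar f\ge0$. Suppose that $\bar f>0$. Then $\tau_{I_k}(z^k)\to1$ by (4.6). Pass to a subsequence with $I_k=I$, and note that $m_I\le\bar f$. If $m_I<\bar f$, then (4.5) with a small fixed $s$ keeps $\tau_I(z^k)$ away from $1$, a contradiction. If $m_I=\bar f$, then $\varepsilon\to0$, and (4.5) with $s=1$ gives $\tau_I(z^k)\le\bar f/f(z^k)$ for large $k$. By (4.6), $f(z^{k+1})\le\bar f$, which contradicts the strict decrease.

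Thus $\bar f=0$. As there are finitely many selections, $m_{I_k}=0$ for all large $k$. Then (4.5) with $s=1$ gives (4.4) at $z^k$, with $\Gamma=C=H$. The proof is completed as for Theorem 4.2. □

**Remark 4.1** For nonlinear $\Phi$, as in [8,10], we do not assert that accumulation points exist. We also give no polynomial bound on the total number of iterations. The second part of Assumption 1 cannot be dropped from Theorem 4.1(b): for $r=0$ and the monotone mapping $\Phi(w)=1+w^3$, the algorithm stops at the starting point $w=0$.

## 5 Games with shared constraints

We return to (2.4) with $N=2$ and

$$J_\nu(w)=\tfrac12\|w^\nu-c^\nu\|_2^2,\quad\nu=1,2.\tag{5.1}$$

Merging the players gives the problem of projecting $(c^1,c^2)$ onto $\{w\mid Aw\le b\}$. Its KKT system satisfies Assumption 1, and its solutions solve (2.4) with $x^1=x^2$. The residual of the game itself behaves very differently.

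**Theorem 5.1** *For systems (1.1) with affine $\Phi$ and rational data, deciding whether a rational point $\bar z\in\Omega$ is escapable is PSPACE-complete.*

*It remains PSPACE-hard for the KKT systems of feasible two-player games with objectives (5.1), and for local minimizers $\bar z$ with $f(\bar z)=1$. Moreover, for every integer $R\ge1$, it is PSPACE-hard to distinguish the following cases:*

(a) *There is a path in $\Omega$ from $\bar z$ to a solution along which $f$ is nonincreasing.*

(b) *Every path in $\Omega$ from $\bar z$ to a point with $f<1$ passes through a point with $f>R$.*

The *solution graph* of a Boolean formula has the satisfying assignments as vertices. Two of them are adjacent if they differ in one variable. Deciding whether two given vertices are connected is PSPACE-complete for formulas in conjunctive normal form with at most three literals per clause [12, Sect. 3.3].

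Fix such a formula in $h$ variables, and two distinct satisfying assignments $a,a'\in\{0,1\}^h$. We may assume that no clause contains a variable together with its negation. Put

$$K:=2(h+9)R,\qquad c:=(2h+10)R.$$

For each clause $C$, let $\mathcal L_C$ be the following set of affine functions of $\xi\in\mathbb R^h$. It contains $K-\xi_j$ if variable $j$ occurs in $C$ unnegated, and $\xi_j$ if it occurs negated. We add one more index $C=*$, for which $\mathcal L_*$ consists of the constant $9$ and the function

$$\ell_*(\xi):=\sum_{j:\,a'_j=1}(K-\xi_j)+\sum_{j:\,a'_j=0}\xi_j.$$

Player 1 controls $\xi\in\mathbb R^h$ and one scalar $p_C$ for each $C$. Player 2 controls $\xi'\in\mathbb R^h$ and one scalar $q_C$ for each $C$. The targets in (5.1) are $0$ for $\xi$ and $\xi'$, and $c$ for every $p_C$ and $q_C$. The shared constraints, written as $g_i(w)\le0$, are

$$\xi_j-\xi_j'\le0,\quad\xi'_j-\xi_j\le0,\quad-\xi_j\le0,\quad\xi_j-K\le0\quad(j=1,\dots,h),\tag{5.2}$$

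and, for each $C$,

$$-p_C\le0,\qquad q_C-2p_C\le0,\qquad p_C-2q_C-\ell(\xi)\le0\quad(\ell\in\mathcal L_C).\tag{5.3}$$

The point $w=0$ is feasible.

Call $z$ *low* if all $p_C$ and $q_C$ are less than $(2h+6)R$. A *rounding* of $\xi$ is a vector in $\{0,1\}^h$ whose $j$th entry is $1$ if $\xi_j>K/2$, is $0$ if $\xi_j<K/2$, and is arbitrary otherwise.

**Lemma 5.1** *Let $z\in\Omega$ be low, and let $f(z)\le R$. Then all $p_C$ and $q_C$ are at most $(2h+5)R$, and every rounding of $\xi$ satisfies the formula. If $f(z)<1$, then $a'$ is the only rounding of $\xi$.*

*Proof* Let $t:=f(z)$. Since $|g_i(w)+y^\nu_i|\le t$ and $y_i^\nu\ge0$, we have $g_i(w)\le t$ for all $i$. If $x^\nu_i>t$, then $y^\nu_i\le t$, and so $g_i(w)\ge-2t$.

Fix $C$. In the stationarity equation of player 2 for $q_C$, only the multiplier of $q_C-2p_C\le0$ has a positive coefficient, equal to $1$. This multiplier is therefore at least $c-q_C-t>3R$. In the equation of player 1 for $p_C$, only the multipliers of the last group in (5.3) have positive coefficients, equal to $1$. Their sum exceeds $3R$, and there are at most three of them, so one exceeds $R\ge t$. Thus, for some $\ell\in\mathcal L_C$,

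$$2p_C-q_C\le2t,\qquad2q_C+\ell(\xi)-p_C\le2t.$$

Adding twice the first inequality to the second gives

$$3p_C+\ell(\xi)\le6t.\tag{5.4}$$

Since $\xi_j\ge-t$ and $K-\xi_j\ge-t$, we have $\ell(\xi)\ge-hR$. Hence $p_C\le(h+2)R$, and $q_C\le2p_C+t\le(2h+5)R$.

Since $p_C\ge-t$, inequality (5.4) also gives $\ell(\xi)\le9t<K/2$. If $C$ is a clause, this means that one of its literals is true in every rounding. If $C=*$ and $t<1$, then $\ell$ is not the constant $9$, and so $\ell_*(\xi)<9$. Each term of $\ell_*(\xi)$ is then less than $h+8<K/2$, and the only rounding is $a'$. □

For $\xi\in[0,K]^h$, put

$$t_C(\xi):=\tfrac19\min_{\ell\in\mathcal L_C}\ell(\xi)\ge0.$$

Call $\chi=(\chi_{C,\ell})$ *admissible* for $\xi$ if, for each $C$, it is a probability vector supported on the functions attaining this minimum.

**Lemma 5.2** *There is a point $z(\xi,\chi)\in\Omega$, depending continuously on $\xi\in[0,K]^h$ and on an admissible $\chi$, which is low, has the given $\xi$, and satisfies $f(z(\xi,\chi))=\max_C t_C(\xi)$.*

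*Proof* Put $\xi':=\xi$, $p_C:=-t_C$, and $q_C:=-4t_C$. The left-hand sides in (5.3) then equal

$$t_C,\qquad-2t_C,\qquad7t_C-\ell(\xi)\le-2t_C,$$

with equality in the last relation if $\chi_{C,\ell}>0$. For both players, use the slacks $\max\{0,-g_i(w)-t_C\}$ in (5.3) and $-g_i(w)$ in (5.2). The slack equations then have residuals of absolute value $t_C$ and $0$, respectively.

Give player 2 the multiplier $c-q_C$ for $q_C-2p_C\le0$. Give player 1 the multipliers $(c-p_C)\chi_{C,\ell}$ for the last group in (5.3). The corresponding slacks equal $t_C$ whenever these multipliers are positive.

The first two constraints in (5.2) have zero slacks and opposite gradients. For each player, take their multipliers to be the positive and negative parts that make its stationarity equation for $\xi_j$, respectively $\xi'_j$, hold exactly. Set all other multipliers to zero. Then all stationarity equations hold, and the asserted properties follow. □

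*Proof of Theorem 5.1* We first prove membership in PSPACE. By (2.1), the level set $\{z\in\Omega\mid f(z)\le f(\bar z)\}$ is the union of the polyhedra

$$Q_I:=\{z\in\Omega\mid f_I(z)\le f(\bar z)\}.$$

Hence $\bar z$ is escapable exactly when there is a chain of these polyhedra in which consecutive members intersect, the first contains $\bar z$, and the last satisfies $\min_\Omega f_I<f(\bar z)$. Such a chain can be guessed one member at a time and checked by linear programming. Savitch's theorem [15] gives the assertion.

For hardness, take the game constructed above and $\bar z:=z(Ka,\chi)$, with an admissible $\chi$ having entries $0$ and $1$. These data are computable in polynomial time. At $\xi=Ka$ we have $t_C=0$ for all clauses and $t_*=1$, so $f(\bar z)=1$. Points near $\bar z$ are low and have the rounding $a\ne a'$. By Lemma 5.1, $\bar z$ is a local minimizer.

Suppose that $a$ and $a'$ are connected in the solution graph. Let $\xi/K$ traverse a simple path from $a$ to $a'$ along edges of the cube. On each edge, every clause has a literal that is true at both ends, so $t_C=0$ for all clauses. The value $t_*=\min\{1,\ell_*/9\}$ equals $1$ before the last edge, and decreases to $0$ along that edge.

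Split this path into finitely many pieces on each of which a single $\chi$ is admissible. At the start and at the breakpoints, keep $\xi$ fixed and change $\chi$ linearly, which preserves admissibility. Lemma 5.2 turns this into a path as in (a).

Conversely, consider a path in $\Omega$ that starts at $\bar z$, satisfies $f\le R$, and ends at a point with $f<1$. The parameters at which the path is low form an open set. By the first assertion of Lemma 5.1, this set is also closed. Hence the whole path is low.

At each point of the path, the roundings of $\xi$ are the vertices of a face of the cube, and all of them satisfy the formula. They thus lie in one component of the solution graph. Roundings of nearby points belong to the same face, so this component is constant along the path. It contains $a$ at the beginning and $a'$ at the end. Therefore (b) holds whenever $a$ and $a'$ are not connected. □

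The construction also shows that the bound of $r+1$ segments in Theorem 3.1 has no polynomial counterpart for games.

**Corollary 5.1** *There are feasible two-player games with objectives (5.1), of size polynomial in $h$, with an escapable local minimizer from which every polygonal escape path has $2^{\Omega(\sqrt h)}$ segments.*

*Proof* Take $R=1$. By [12, Theorem 2.10], the formula and two connected assignments $a,a'$ can be chosen with distance $2^{\Omega(\sqrt h)}$ in the solution graph. The formula has $O(h^3)$ distinct clauses.

Along an escape path, round $\xi$ with ties going to $1$. On one segment, each entry of this rounding changes at most once. As shown above, simultaneous changes take place within a face consisting of satisfying assignments. Each segment therefore covers a distance of at most $h$ in the solution graph. □

We conclude by returning to the observation in [8]. Proposition 2.1 and Theorem 5.1 exhibit two different sources of local minimizers in the KKT systems of games. The first is positive linear dependence of the constraints. It is present already in convex quadratic programming, where the dual solutions of the subproblems lead out of such points. The second is the use of separate multipliers for shared constraints, which can create barriers of any height. We have not determined which of the two occurs in the test problems used in [8].
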